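\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dn}{\partial_{\bm\nu}}
\newcommand{\Ct}{C_{\mathrm{Trace}}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\ob}{\overline{b}}
\newcommand{\uc}{\underline{c}}
\DeclareMathOperator{\Div}{div}

\title{A Note on a Single Energy Inequality for ISS Analysis of Dissipative Parabolic PDEs with Variable Coefficients on a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Zheng and Zhu on exponential input-to-state stability (ISS) in $L^2$ for classical solutions of parabolic equations on a ball, with a dissipative nonlinearity and a drift that is small relative to diffusion and damping. One energy inequality, for the part of the solution that exceeds a paraboloid, covers Robin, Neumann and Dirichlet disturbances. No maximum principle or auxiliary problem is needed, the hypotheses are weaker, and the decay rate is at least as good. In the Neumann and Dirichlet cases, ISS requires the boundary nonlinearity to be onto, and the original gain must be corrected when that nonlinearity is not odd. Explicit solutions show that neither qualification can be dropped.
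\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), due to Sontag \cite{Sontag}, bounds the state of a system by a decaying function of the initial state plus a function of the size of the disturbances. Its theory for partial differential equations (PDEs) is surveyed in \cite{MP}. For parabolic equations the delicate disturbances are those on the boundary, because they leave an integral of unknown sign in the energy identity. The tools that have been used for them include:
\begin{enumerate}[(i)]
\item semigroups and admissibility \cite{JNPS,Schw};
\item eigenfunction expansions and finite differences \cite{KK16,KK17};
\item monotonicity, which reduces the problem to constant inputs \cite{MKK};
\item Sobolev-type inequalities \cite{ZZ18} and De~Giorgi iteration \cite{ZZ19};
\item the maximum principle, combined with a splitting of the solution \cite{ZZweak,ZZ};
\item approximations of Lyapunov functionals \cite{ZZapprox};
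\item generalized Lyapunov functionals, which depend on the input \cite{ZZ25,ZZ26}.
\end{enumerate}

Using (v), Zheng and Zhu \cite[Theorem 1]{ZZ} obtained explicit ISS estimates in $L^2$ for a semilinear equation with variable coefficients and a small drift, on a ball of any dimension, under three types of nonlinear boundary conditions. Their proof passes through a weak maximum principle and two maximum estimates. For each boundary condition it then introduces an auxiliary nonlinear problem, solved by the existence theory of \cite{LSU}, and estimates the energy of the remainder. Two of these energy estimates use the trace inequality.

The shortest related argument that we know is the later method (vii), in the form given in \cite[Section 3]{ZZ26}. There the solution is truncated at a constant level, by means of the powers $s_+^{p+1}$ with $p>1$. That argument does not give the theorem of \cite{ZZ}. Its equation has no drift, and the boundary flux is absorbed by inverting a Robin term. Hence the Neumann problem is not covered, and the Robin gain depends on the boundary nonlinearity, whereas the Robin gain in \cite{ZZ} does not.

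Our aim is to prove the theorem of \cite{ZZ} by one computation. We choose a paraboloid $M$ whose slope dominates the boundary flux and whose height dominates the other disturbances. Wherever $|u|>M$, every disturbance term and every nonlinear term then has a favourable sign. One integration by parts and a completed square show that the $L^2$-norm of $(|u|-M)_+$ decays exponentially, and each boundary condition then takes one line. Compared with \cite{ZZ}, this removes the maximum principle, the maximum estimates, the auxiliary problems and all estimation of boundary integrals. Compared with \cite{ZZ26}, it needs no higher powers, no inversion of the Robin term and no abstract Lyapunov theorem.

The Robin estimate of \cite{ZZ} is recovered as printed. The Neumann and Dirichlet statements cannot be taken literally. They need the boundary nonlinearity $\psi$ to be onto, which \cite{ZZ} assumes tacitly. Their gain needs a correction if $\psi$ is not odd, and a free parameter in the Neumann estimate must be small in terms of the radius. We prove the statements so amended and show by examples that each amendment is needed.

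The main ingredients are known. Testing with a truncation is Stampacchia's technique \cite{Stam}. Its use to build ISS Lyapunov functionals is due to Zheng and Zhu, and our functional has the abstract form in \cite[Proposition 2.2]{ZZ26}. It is also the squared distance to a convex set, a standard tool in invariance theory \cite{ADO}. The paraboloid is the barrier in the proof of \cite[Proposition 3]{ZZ}. What we add is the use of this barrier as the truncation level, and the observation that the smallness condition of \cite{ZZ} allows the drift to be absorbed pointwise. No result of these papers is used in the proof.

Section~\ref{sec:setting} states the theorem and compares it with that of \cite{ZZ}. Sections~\ref{sec:energy} and~\ref{sec:proof} contain the whole proof. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}, and the appendix records the textbook facts that we use.

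\medskip
\noindent\emph{\textbf{Notations:}} We write $B_R=\{x\in\R^n:|x|<R\}$, where $n\ge1$, and $\dn$ for the derivative along the outer normal $\bm\nu=x/R$. The volume and the surface area of $B_R$ are $|B_R|$ and $|\partial B_R|=\frac nR|B_R|$. We put $Q_T=B_R\times(0,T)$, $S_T=\partial B_R\times(0,T)$, $s_+=\max\{s,0\}$ and $\|\cdot\|=\|\cdot\|_{L^2(B_R)}$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$.

\section{Problem Setting and Main Result}\label{sec:setting}

With $L_t[u]:=u_t-\Div(a\nabla u)+\mathbf b\cdot\nabla u+cu$, the system is
\begin{subequations}\label{sys}
\begin{align}
L_t[u]+h(x,t,u)&=f &&\text{in } B_R\times(0,\infty),\label{pde}\\
\mathscr B[u]&=d &&\text{on } \partial B_R\times(0,\infty),\\
u(\cdot,0)&=\phi &&\text{in } B_R.
\end{align}
\end{subequations}
The boundary operator is one of
\begin{align}
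\mathscr B[u]&=\dn u+\psi(u) &&\text{(Robin)},\label{robin}\\
\mathscr B[u]&=\psi(\dn u) &&\text{(Neumann)},\label{neumann}\\
\mathscr B[u]&=\psi(u) &&\text{(Dirichlet)}.\label{dirichlet}
\end{align}
The coefficients $a,\mathbf b,c$ and the disturbances $f,d$ are functions on $\overline B_R\times[0,\infty)$. All data are continuous, and $a$ is $C^1$. We assume throughout that, for constants $\ua,\oa,\uc>0$ and $\ob\ge0$,
\begin{subequations}\label{hyp}
\begin{gather}
\ua\le a\le\oa,\qquad |\nabla a|\le\oa,\qquad |\mathbf b|\le\ob,\qquad c\ge\uc,\label{coef}\\
s\,h(x,t,s)\ge0\ \text{ for all } x,t,s,\qquad \psi:\R\to\R \text{ is strictly increasing},\qquad \psi(0)=0.\label{sign}
\end{gather}
\end{subequations}
These conditions follow from the hypotheses (1), (6) and (7) of \cite{ZZ}. That paper also imposes the smallness condition
\begin{equation}\label{small}
\ob\,(1+2\Ct^2)<2\uc,\qquad \ob\,\Ct^2<\ua,
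\end{equation}
where $\Ct$ is the least constant such that
\begin{equation}\label{trace}
\|g\|_{L^2(\partial B_R)}\le\Ct\big(\|g\|+\|\nabla g\|\big)\qquad\text{for all } g\in H^1(B_R).
\end{equation}
As in \cite{ZZ}, a solution means a classical one, belonging to $C^{2,1}(\overline Q_T)$ for every $T>0$. We use the constants
\[
\mu=\uc-\frac{\ob^{\,2}}{4\ua},\qquad \kappa=\frac{n\oa}{R}+\oa+\ob,\qquad R_0=\frac R2+\frac{\kappa}{\uc},
\]
of which $R_0$ is the same as in \cite{ZZ}, and we measure the disturbances by
\[
F_T=\sup_{Q_T}|f|,\qquad D_T=\sup_{S_T}|d|,\qquad D_T^*=\sup_{S_T}|\psi^{-1}(d)|.
\]
The last quantity is used only with \eqref{neumann} or \eqref{dirichlet}. In those cases $\psi^{-1}(d)$ equals $\dn u$ or $u$ on $S_T$, so $D_T^*$ is defined and finite whenever a solution exists.

\begin{definition}
We call \eqref{sys} \emph{exponentially input-to-state stable} (EISS) in $L^2$ if there are $M_0,\omega>0$ and $\gamma_0,\gamma_1\in\mathcal K$, independent of $\phi,f,d$, such that every solution obeys
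\[
\|u(\cdot,T)\|\le M_0\e^{-\omega T}\|\phi\|+\gamma_0(D_T)+\gamma_1(F_T)\qquad\text{for all } T>0.
\]
\end{definition}

\begin{theorem}\label{main}
Assume \eqref{hyp}. For every solution of \eqref{sys} and every $T>0$,
\begin{equation}\label{est}
\|u(\cdot,T)\|\le\e^{-\mu T}\|\phi\|+\sqrt{|B_R|}\cdot
\begin{cases}
F_T/\uc+R_0D_T & \text{under \eqref{robin}},\\
F_T/\uc+R_0D_T^* & \text{under \eqref{neumann}},\\
\max\{F_T/\uc,\ D_T^*\} & \text{under \eqref{dirichlet}}.
\end{cases}
\end{equation}
If \eqref{small} holds, then $\mu\ge\uc-\ob/2>0$. Whenever $\mu>0$, the system is EISS under \eqref{robin}, and it is EISS under \eqref{neumann} and \eqref{dirichlet} provided that $\psi(\R)=\R$.
\end{theorem}

\begin{remark}\label{compare}
In our notation, the three estimates of \cite[Theorem 1]{ZZ}, numbered (12), (15) and (16) there, are
\begin{align}
\|u(\cdot,T)\|&\le\e^{-(\uc-2\ob(1+2\Ct^2))T}\|\phi\|+\sqrt{|B_R|}\,\big(F_T/\uc+R_0D_T\big),\tag{Z12}\label{Z12}\\
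\|u(\cdot,T)\|&\le\e^{-\lambda T/2}\|\phi\|+A_\varepsilon\big(F_T/\uc+R_0\psi^{-1}(D_T)\big),\tag{Z15}\label{Z15}\\
\|u(\cdot,T)\|&\le\e^{-(\uc-\ob/2)T}\|\phi\|+\sqrt{|B_R|}\,\max\{F_T/\uc,\ \psi^{-1}(D_T)\}.\tag{Z16}\label{Z16}
\end{align}
Here \eqref{small} is assumed, $\varepsilon>0$ is a small parameter, and
\[
\lambda=2\uc-\ob(1+2\Ct^2)-2\varepsilon\Ct^2>0,\qquad
A_\varepsilon=\Big(1+\frac{\oa}{\sqrt{\varepsilon\lambda}}\Big)\sqrt{|\partial B_R|}.
\]
\begin{enumerate}[(i)]
\item Each of the three decay rates is at most $\uc-\ob/2\le\mu$. In particular, \eqref{est} implies \eqref{Z12}.
\item Since $\lambda\le2\uc$, we have $A_\varepsilon^2\ge\frac{n\oa^2}{2\uc R\varepsilon}|B_R|$. Thus $A_\varepsilon\ge\sqrt{|B_R|}$ as soon as $\varepsilon\le n\oa^2/(2\uc R)$. So \eqref{est} implies \eqref{Z15} for all such $\varepsilon$, and also \eqref{Z16}, in both cases with $D_T^*$ in place of $\psi^{-1}(D_T)$.
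\item If $\psi$ is odd, or if $d\ge0$, then $D_T^*=\psi^{-1}(D_T)$, and (ii) gives the printed estimates. In general \cite{ZZ} assumes only $\psi(s)+\psi(-s)\ge0$, and then \eqref{Z15} and \eqref{Z16} can fail (Section~\ref{sec:counter}).
\item Surjectivity of $\psi$ is not a displayed hypothesis of \cite{ZZ}. However, $\psi$ is called invertible in \cite[Remark 2(i)]{ZZ}, and $\psi^{-1}$ is applied there to arbitrary disturbances. Without surjectivity ISS itself can fail (Section~\ref{sec:counter}).
\end{enumerate}
\end{remark}

\begin{remark}
Theorem~\ref{main} needs no bound on $\Div\mathbf b$, no monotonicity of $h$, no symmetry condition on $h$ or $\psi$, and no compatibility condition. It is an a priori estimate. Existence of solutions is a separate matter, for which \cite[Remark 1(ii)]{ZZ} refers to \cite{LSU}.
\end{remark}

\section{Energy Estimate for Parabolic PDEs}\label{sec:energy}

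\subsection{The decay rate}

The trace constant occurs in our proof only because it occurs in the hypothesis \eqref{small}. A single test function removes it.

\begin{lemma}\label{rate}
If \eqref{small} holds, then $\mu\ge\uc-\ob/2>0$.
\end{lemma}

\begin{proof}
Let $g=\e^{x_1}$, so that $\|\nabla g\|=\|g\|$. The divergence theorem and \eqref{trace} give
\[
2\|g\|^2=\int_{B_R}\partial_{x_1}(g^2)\dd x=\int_{\partial B_R}g^2\nu_1\dd S\le4\Ct^2\|g\|^2 .
\]
Hence $\Ct^2\ge\frac12$, and \eqref{small} yields $\ob<2\ua$ and $\ob<\uc$. Therefore $\ob^{\,2}/(4\ua)\le\ob/2<\uc$.
\end{proof}

\subsection{Truncation at a paraboloid}

\begin{proposition}\label{energy}
Assume \eqref{coef}. Let $u\in C^{2,1}(\overline Q_T)$ and constants $F,P,K\ge0$ satisfy
\begin{equation}\label{onesided}
u\,L_t[u]\le F|u|\ \text{ in } Q_T,\qquad u\,\dn u\le P|u|\ \text{ on } S_T\cap\{|u|>K\}.
\end{equation}
Then, with $q=\max\{K,(F+\kappa P)/\uc\}$,
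\[
\|u(\cdot,T)\|\le\e^{-\mu T}\|u(\cdot,0)\|+\sqrt{|B_R|}\,\Big(q+\frac{PR}{2}\Big).
\]
\end{proposition}

\begin{proof}
Let $M(x)=q+\frac{P}{2R}|x|^2$. Then $K\le M\le q+PR/2$ in $\overline B_R$, $\dn M=P$ on $\partial B_R$, and
\[
L_t[M]=cM-\frac PR\big(na+x\cdot\nabla a-x\cdot\mathbf b\big)\ge\uc\,q-\kappa P\ge F .
\]
Fix a sign, and put $v=\pm u-M$ and $w=v_+$. Wherever $w>0$ we have $\pm u=|u|>K\ge0$. At such points, dividing \eqref{onesided} by $|u|$ gives
\[
L_t[v]\le F-L_t[M]\le0\ \text{ in } Q_T,\qquad \dn v\le P-\dn M=0\ \text{ on } S_T .
\]
Integrating by parts (see the appendix), we obtain for $0<t<T$
\begin{align*}
0&\ge\int_{B_R}w\,L_t[v]\dd x+\int_{\partial B_R}a\,w\,\dn v\dd S\\
&=\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+\int_{B_R}\big(a|\nabla w|^2+w\,\mathbf b\cdot\nabla w+cw^2\big)\dd x\\
&=\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+\int_{B_R}\bigg(a\Big|\nabla w+\frac{w\,\mathbf b}{2a}\Big|^2+\Big(c-\frac{|\mathbf b|^2}{4a}\Big)w^2\bigg)\dd x
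\ \ge\ \frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+\mu\|w\|^2 .
\end{align*}
Thus $\|w(\cdot,T)\|^2\le\e^{-2\mu T}\|w(\cdot,0)\|^2$. Since $M\ge0$, we have $(u-M)_+^2+(-u-M)_+^2=(|u|-M)_+^2\le u^2$. Adding the inequalities for the two signs therefore gives
\[
\big\|(|u(\cdot,T)|-M)_+\big\|\le\e^{-\mu T}\|u(\cdot,0)\|.
\]
The claim follows from $|u|\le(|u|-M)_++M$.
\end{proof}

\section{EISS Estimates under the Three Boundary Conditions}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{pde} and \eqref{sign}, $u\,L_t[u]=uf-u\,h(x,t,u)\le F_T|u|$ in $Q_T$. We apply Proposition~\ref{energy} with $F=F_T$ and the following values of $P$ and $K$.
\begin{enumerate}[(i)]
\item Under \eqref{robin}, $u\,\dn u=ud-u\psi(u)\le D_T|u|$ on $S_T$. Take $P=D_T$ and $K=0$.
\item Under \eqref{neumann}, $|\dn u|\le D_T^*$ on $S_T$. Take $P=D_T^*$ and $K=0$.
\item Under \eqref{dirichlet}, the set $S_T\cap\{|u|>D_T^*\}$ is empty. Take $P=0$ and $K=D_T^*$.
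\end{enumerate}
The quantity $q+PR/2$ equals $F_T/\uc+R_0P$ in (i) and (ii), and $\max\{F_T/\uc,D_T^*\}$ in (iii). This proves \eqref{est}. The bound on $\mu$ is Lemma~\ref{rate}.

Now let $\mu>0$. In the Robin case \eqref{est} is already an EISS estimate. If $\psi(\R)=\R$, then $\gamma(s)=\max\{\psi^{-1}(s),-\psi^{-1}(-s)\}$ belongs to $\mathcal K$ and $D_T^*\le\gamma(D_T)$. Hence \eqref{est} gives EISS in the other two cases as well.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

\subsection{A super-linear equation with drift}

Take the nonlinearities of \cite[Section 5]{ZZ} and add a constant drift:
\[
u_t-\Delta u+\mathbf b\cdot\nabla u+u+u\ln(1+u^2)=f,\qquad \psi(s)=s+s^3 .
\]
Here $\psi$ is odd and onto, and \eqref{hyp} holds with $\ua=\oa=\uc=1$ and $\ob=|\mathbf b|$. So \eqref{est} holds with
\[
\mu=1-\frac{|\mathbf b|^2}{4},\qquad R_0=\frac R2+\frac nR+1+|\mathbf b|,\qquad D_T^*=\psi^{-1}(D_T).
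\]
The system is therefore EISS under each of the three boundary conditions when $|\mathbf b|<2$. By the proof of Lemma~\ref{rate}, condition \eqref{small} would force $|\mathbf b|<1$.

\subsection{Why the Neumann and Dirichlet statements must be amended}\label{sec:counter}

Let $n=1$, $R=1$, $a=1$, $\mathbf b=b$, $c=\frac12-b$ and $h(x,t,s)=s/2$. The function $\zeta(x)=\e^x+\e^{(b-1)x}$ solves $\zeta''=b\zeta'+(1-b)\zeta$. We choose the constant $b>0$ so small that \eqref{small} holds and $x\zeta'(x)>0$ at $x=\pm1$. Then
\[
u(x,t)=-t\,\zeta(x)
\]
solves \eqref{sys} with $\phi=0$ and $f=-\zeta$, where $d=\psi(-tx\zeta')$ under \eqref{neumann} and $d=\psi(-t\zeta)$ under \eqref{dirichlet}. In both cases the argument of $\psi$ at each boundary point is a negative multiple of $t$. Also $F_T$ is constant, while $\|u(\cdot,T)\|=T\|\zeta\|$. All displayed hypotheses of \cite{ZZ} hold if $\psi$ is $C^2$ and strictly increasing, with $\psi(0)=0$ and $\psi(s)+\psi(-s)\ge0$.

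\begin{enumerate}[(i)]
\item \emph{Surjectivity is needed.} Let such a $\psi$ fail to be onto, for example $\psi(s)=\e^s-1$. It is bounded above or below. Since $\psi(-s)\ge-\psi(s)$, it is bounded below in either case. So $D_T$ stays bounded while $\|u(\cdot,T)\|\to\infty$, and the system is not ISS.

\item \emph{The gain $\psi^{-1}(D_T)$ can be too small.} Let $\psi(s)=\e^s-1+\operatorname{arsinh}s$. This is an increasing bijection of $\R$, and $\psi(s)+\psi(-s)=2\cosh s-2\ge0$. Since $\psi(s)\ge s$ for $s\ge0$, we have $\psi^{-1}(D_T)\le D_T=O(\ln T)$ as $T\to\infty$. Hence \eqref{Z15} and \eqref{Z16} fail for large $T$.

\item \emph{In \eqref{Z15}, $\varepsilon$ must depend on $R$.} Keep the form of the equation, and let $R\ge1$ and $\psi(s)=s$. The value of a function at an endpoint is controlled by its $H^1$-norm on the adjacent unit interval, so $\Ct$ is bounded uniformly in $R$. Thus for fixed small $b$ and $\varepsilon$, condition \eqref{small} holds and $A_\varepsilon$ is bounded, uniformly in $R$. The function $u\equiv1$ solves the Neumann problem with $f=1-b$ and $d=0$. Letting $T\to\infty$ in \eqref{Z15} would give $\sqrt{2R}\le A_\varepsilon(1-b)/\uc$, which is false for large $R$.
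\end{enumerate}

\section{Concluding Remarks}\label{sec:conclusion}

The estimates of \cite{ZZ}, amended as in Remark~\ref{compare}, all come from one fact: when $\ob^{\,2}<4\ua\,\uc$, the $L^2$-distance from a classical solution to the set $\{g:|g|\le M\}$ decays exponentially on $[0,T]$, for an explicit paraboloid $M$ determined by the disturbances. The nonlinear terms and the boundary conditions enter only through the two one-sided inequalities \eqref{onesided}. This is why the three boundary conditions need no separate treatment.

\section{Appendix: Integration by Parts for a Positive Part}

The proof of Proposition~\ref{energy} uses two standard facts.
\begin{enumerate}[(i)]
\item If $v\in C^1(\overline B_R)$, then $w=v_+$ is Lipschitz, with $\nabla w=\nabla v$ a.e.\ on $\{v>0\}$ and $\nabla w=0$ a.e.\ on $\{v\le0\}$ \cite[Lemma 7.6]{GT}. Consequently $\nabla v\cdot\nabla w=|\nabla w|^2$, $w\nabla v=w\nabla w$ and $wv=w^2$ a.e.
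\item If $w$ is Lipschitz on $\overline B_R$ and $X\in C^1(\overline B_R;\R^n)$, then \cite[Section 4.3]{EG}
\[
\int_{B_R}w\Div X\dd x=\int_{\partial B_R}w\,X\cdot\bm\nu\dd S-\int_{B_R}X\cdot\nabla w\dd x .
\]
We apply this with $X=a\nabla v$ at a fixed time.
\end{enumerate}
Finally, $s\mapsto s_+^2$ is $C^1$ with derivative $2s_+$. So for $v\in C^{2,1}(\overline Q_T)$, differentiation under the integral sign gives $\frac{\mathrm d}{\mathrm dt}\|w\|^2=2\int_{B_R}w\,v_t\dd x$.

\end{document}
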